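\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Ex}{\mathbb{E}_x}
\newcommand{\hs}{\tfrac{\sigma^2}{2}}

\title{On joint periodic and extraordinary dividends in the Brownian model:\\ a one-parameter proof of optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The surplus of a company follows a Brownian motion with drift. Until ruin, dividends can be paid free of charge at the arrival times of an independent Poisson process, or at any time against proportional and fixed transaction costs. Avanzi, Lau and Wong showed that, depending on the parameters, a periodic barrier strategy, a hybrid strategy with three barriers, or a liquidation strategy maximises the expected present value of net dividends.

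We give a short, self-contained proof of this classification, with one construction for all drifts. The derivative of the value function is built from a differential equation in which no barrier appears. Its initial value is chosen by the intermediate value theorem, and the barriers are then read off the solution. For a positive fixed cost we also recover the characterisation of the barriers by smooth fit, including uniqueness. A zero fixed cost is covered provided that continuous payments are then allowed.
\end{abstract}

\section{Introduction}

\subsection{Background}

The optimal dividend problem asks how a risky business should distribute its surplus so as to maximise the expected discounted payments before ruin. The answer depends on when payments are allowed and on what they cost. In diffusion models, a fixed cost typically leads to lump sums that move the surplus from an upper barrier to a lower one \citep{JS95,Pa07}. If payments are free of charge but restricted to Poisson times, one typically obtains a periodic barrier \citep{NPYY18}.

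The two kinds of payment were combined, under proportional costs, by \citet{ATW16} for Brownian motion and by \citet{PY16} for spectrally positive L\'evy processes. For recent work in which the fixed cost falls on the periodic payments themselves, see \citet{KMM26}.

\subsection{Hybrid strategies and fixed transaction costs}

Closest to this paper is \citet{ALW21}, hereafter ALW, who solved the Brownian problem with a fixed cost on the immediate (extraordinary) dividends. Their central result is the existence and optimality of a hybrid strategy whose three barriers solve three coupled non-linear equations.

ALW compute the value of every hybrid strategy by means of scale functions, and maximise an auxiliary objective over the three barriers. Explicit calculations of derivatives and limits confine the maximiser to a box. They then determine the shape of the resulting value function and check the variational inequalities. High proportional costs are handled with earlier results on the purely periodic problem, and negative drift requires further existence arguments. We know of no other proof.

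\subsection{Statement of contributions and structure of the paper}

We prove the same classification without optimising over barriers. Let $\mu$ and $\sigma$ be the drift and volatility, $\gamma$ the Poisson rate and $\delta$ the discount rate, and let an immediate payment $\xi$ yield $\beta\xi-\chi$. We solve
\[
\hs u''+\mu u'=\delta u-\gamma(1-u)^+,\qquad u(0)=c,\qquad \hs u'(0)+\mu u(0)=0,
\]
and increase $c$, starting from the solution that is bounded on $[0,\infty)$, until
\[
\int_0^\infty(\beta-u(x))^+dx\le\chi .
\]
If the bounded solution already satisfies this inequality, a periodic strategy is optimal. Otherwise the barriers come from the points where $u$ meets the levels $1$ and $\beta$. Three equations in three unknowns are thus replaced by one monotone equation in $c$. We need no scale functions and no earlier result on dividends.

The classification is due to ALW, and two ingredients of the proof are classical. Matching a fixed cost with an area under the derivative of the value function is a standard device in impulse control; see \citet{HST83}, \citet{CCTZ06} and \citet{DY13}. Terms such as $\gamma(1-u)^+$ are familiar from control and stopping at Poisson times \citep{Wa01,DW02}. Our contribution is to combine the two through a comparison argument for the non-linear equation, so that the periodic barrier never has to be solved for. We do not revisit the convergence results or the numerical study in Sections 9 and 10 of ALW.

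Section \ref{S.model} describes the model and states the theorem. Sections \ref{S.ver}--\ref{S.opt} contain a verification lemma, the study of the differential equation, and the construction of an optimal strategy. Sections \ref{S.pos} and \ref{S.neg} specialise the construction to $\mu\ge0$ and $\mu<0$, and Section \ref{S.con} concludes.

\section{The model}\label{S.model}

\subsection{Surplus and dividends}

Fix $\mu\in\mathbb R$, $\sigma,\gamma,\delta>0$, $\beta\in[0,1]$ and $\chi\ge0$. Before dividends, the surplus is $X(t)=x+\mu t+\sigma W(t)$, where $x\ge0$ and $W$ is a standard Brownian motion. Its generator is $\A=\hs\frac{d^2}{dx^2}+\mu\frac{d}{dx}$. Let $N$ be an independent Poisson process with rate $\gamma$ and arrival times $T_1<T_2<\cdots$.

A strategy $\pi=(D_p,D_c)$ consists of the cumulative periodic and immediate dividends. Both are adapted, non-decreasing, right-continuous and zero at time $0-$. The process $D_p$ increases only at the times $T_i$, and $D_c$ is a step function if $\chi>0$. The controlled surplus is $X^\pi=X-D_p-D_c$, and ruin occurs at $\tau=\inf\{t\ge0:X^\pi(t)<0\}$. Payments may not exceed the available surplus. Hence $X^\pi\ge0$ on $[0,\tau]$, and $X^\pi(\tau)=0$ if $\tau<\infty$.

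\subsection{The expected present value of dividends}

The value of a strategy is
\[
V(x;\pi)=\Ex\Big[\int_{[0,\tau]}e^{-\delta t}\big(dD_p(t)+\beta\,dD_c(t)\big)-\chi\sum_{t\le\tau}e^{-\delta t}1_{\{\Delta D_c(t)>0\}}\Big],
\]
and $\pi$ is optimal if $V(x;\pi)=v(x):=\sup_{\pi'}V(x;\pi')$ for all $x\ge0$.

\begin{remark}
For $\chi>0$ this is the problem of ALW. For $\chi=0$ they refer to the setting of \citet{ATW16}, in which the surplus may be reflected at a barrier. This is why $D_c$ need not be a step function when $\chi=0$.
\end{remark}

\subsection{Definition of relevant dividend strategies}

\begin{definition}
The \emph{periodic $a$ strategy} $\pi_a$ pays the excess of the surplus over $a$ at each $T_i$, and nothing else.

For $0\le a_p\le a_c\le b$, the \emph{hybrid $(a_p,a_c,b)$ strategy} pays the excess over $a_p$ at each $T_i$, and immediately pays the surplus down to $a_c$ whenever it is at least $b$. The case $a_c=b$, allowed only if $\chi=0$, means reflection at $b$.

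For $0\le b_1<b_2\le\infty$, the \emph{liquidation $(b_1,b_2)$ strategy} $\pi_{b_1,b_2}$ pays the whole surplus as an immediate dividend when it first lies in $[b_1,b_2]$, or as a periodic dividend at $T_1$ if that comes first.
\end{definition}

ALW use the open interval $(b_1,b_2)$, whose entrance time is almost surely the same. The next notion is their Definition 5.2.

\begin{definition}\label{D.nice}
Let $\beta,\chi>0$. A hybrid $(a_p,a_c,b)$ strategy with value function $V$ is \emph{nice} if
\begin{enumerate}
\item $b\ge a_c+\chi/\beta$ and $V'(b-)=\beta$;
\item $V'(a_c)=\beta$, or else $a_c=a_p$ and $V'(0)\le\beta$;
\item $V'(a_p)=1$, or else $a_p=0$ and $V'(0)\le1$.
\end{enumerate}
\end{definition}

\subsection{Main results}

Let $r>0>s$ be the roots of $\hs\theta^2+\mu\theta=\gamma+\delta$, and put
\[
\kappa=\frac{\gamma}{\gamma+\delta},\qquad \lambda=\frac{2\mu}{\sigma^2}=-(r+s),\qquad \eta=-\frac{\kappa s}{r}>0 .
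\]
Note that $\eta-\kappa=\kappa\lambda/r$ has the sign of $\mu$. For $\mu<0$ we also define
\begin{equation}\label{E.V0}
V_0(x)=\int_0^x\big(\kappa+(\eta-\kappa)e^{sy}\big)dy,\qquad \rho(x)=\beta x-\chi-V_0(x).
\end{equation}
We shall see that $V_0$ is the value of $\pi_0$, so $\rho$ is the gain from liquidating at once. It is strictly concave. We write $a_\beta$ for its maximiser on $[0,\infty)$, with $a_\beta=\infty$ if $\beta\ge\kappa$, and $c_{\beta,\chi}$ for its first zero when there is one.

\begin{theorem}\label{T.main}
\begin{enumerate}
\item If $\mu\ge0$ and $\beta\le\kappa$, the periodic $b_0$ strategy is optimal, where $b_0=0$ if $\eta\le1$ and $b_0$ is the solution of \eqref{E.b0} otherwise.
\item If $\mu\ge0$ and $\beta>\kappa$, a hybrid strategy is optimal. If moreover $\chi>0$, there is exactly one nice hybrid strategy, and it is optimal.
\item Let $\mu<0$ and $\chi^*=\int_0^\infty(\beta-V_0')^+\in[0,\infty]$. If $\chi\ge\chi^*$, then $\pi_0$ is optimal. If $\chi<\chi^*$, a liquidation $(b_1,b_2)$ strategy is optimal, with $b_2=\infty$ exactly when $\beta\ge\kappa$. For $0<\chi<\chi^*$ its barriers are determined as follows.
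\begin{enumerate}
\item If $\beta\ge\kappa$, then $b_1$ is the only positive solution of $V'(b_1-;\pi_{b_1,\infty})=\beta$.
\item If $\beta<\kappa$, then $(b_1,b_2)$ is the only pair such that $c_{\beta,\chi}<b_1<a_\beta<b_2<\infty$ and $V'(b_1\pm;\pi_{b_1,b_2})=V'(b_2\pm;\pi_{b_1,b_2})=\beta$.
\end{enumerate}
\end{enumerate}
\end{theorem}

This contains Theorems 4.1, 7.1 and 8.2 and Corollary 7.2 of ALW. Section \ref{S.neg} translates the condition $\chi\ge\chi^*$ into their thresholds. The critical cost $\chi^*$ is defined for every $\mu$ in Section \ref{S.opt}, and Table \ref{T.map} shows how it organises all the cases.

\begin{table}[htb]
\centering
\begin{tabular}{llccc}
\toprule
&&$\chi^*$&$\chi\ge\chi^*$&$\chi<\chi^*$\\
\midrule
$\mu\ge0$&$\beta\le\kappa$&$0$&Periodic $b_0$&--\\
&$\beta>\kappa$&$\infty$&--&Hybrid $(a_p,a_c,b)$\\
\midrule
$\mu<0$&$\beta\le\eta$&$0$&Periodic $0$&--\\
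&$\eta<\beta<\kappa$&$\beta a_\beta-V_0(a_\beta)$&Periodic $0$&Liquidation $(b_1,b_2)$\\
&$\beta=\kappa$&$-\beta\mu/(\gamma+\delta)$&Periodic $0$&Liquidation $(b_1,\infty)$\\
&$\beta>\kappa$&$\infty$&--&Liquidation $(b_1,\infty)$\\
\bottomrule
\end{tabular}
\caption{The critical fixed cost and the optimal strategies.}\label{T.map}
\end{table}

\section{A verification lemma}\label{S.ver}

We state the usual sufficient conditions in terms of the derivative of the candidate value function. Define
\[
F(u)=\delta u-\gamma(1-u)^+=\begin{cases}(\gamma+\delta)(u-\kappa),&u\le1,\\ \delta u,&u\ge1.\end{cases}
\]

\begin{lemma}\label{L.ver}
Let $h:[0,\infty)\to\mathbb R$ be bounded, continuous and piecewise $\mathscr C^1$, and put
\[
H(x)=\int_0^xh,\qquad R(x)=\hs h'(x)+\mu h(x)-\int_0^xF(h(y))\,dy .
\]
If $R\le0$ wherever $h'$ exists and $\int_0^\infty(\beta-h)^+\le\chi$, then $V(x;\pi)\le H(x)$ for every $\pi$ and $x$. Equality holds if, until ruin,
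\begin{enumerate}
\item[(i)] $R(X^\pi(t))=0$ for almost every $t$;
\item[(ii)] the periodic dividend at each $T_i$ is the excess over a level $a$ such that $h\ge1$ on $[0,a)$ and $h\le1$ on $[a,\infty)$;
\item[(iii)] each immediate lump sum, from $y$ down to $z$, satisfies $\int_z^y(\beta-h)=\chi$, and continuous payments are made only where $h=\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
This is an application of It\^o's formula, written out in Appendix \ref{A.ver}.
\end{proof}

\section{An equation for the derivative of the value function}\label{S.ode}

Consider the autonomous equation
\begin{equation}\label{E.ode}
\A u=F(u).
\end{equation}
Since $F$ is Lipschitz, solutions exist on $\mathbb R$, are determined by their initial data, and depend continuously on them, locally uniformly in $x$. The constant $\kappa$ is a solution, and so is $\kappa+Be^{sx}$ wherever it is at most $1$. The slopes of $F$ are $\delta$ and $\gamma+\delta$, so the difference $d$ of two solutions satisfies
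\begin{equation}\label{E.lin}
\A d=q\,d\qquad\text{for some function $q$ with }\delta\le q\le\gamma+\delta .
\end{equation}

\begin{lemma}\label{L.mono}
Let $d\in\mathscr C^2(\mathbb R)$ satisfy \eqref{E.lin}.
\begin{enumerate}
\item[(a)] If $d(x_0)\ge0$ and $d'(x_0)\ge0$, not both zero, then $d'>0$ on $(x_0,\infty)$ and $d(\infty)=\infty$.
\item[(b)] If $d(x_0)>0$ and $d'(x_0)\le0$, then $d'<0$ on $(-\infty,x_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $d$ is positive just to the right of $x_0$, and
\[
d'(x)=e^{-\lambda(x-x_0)}d'(x_0)+\frac{2}{\sigma^2}\int_{x_0}^xe^{-\lambda(x-y)}q(y)d(y)\,dy .
\]
So $d'>0$ as long as $d$ stays positive, and hence on all of $(x_0,\infty)$. For $x\ge x_0+2$, the integral over $[x-1,x]$ alone gives $d'(x)\ge 2\sigma^{-2}e^{-|\lambda|}\delta\,d(x_0+1)$, so $d(\infty)=\infty$. For (b), apply (a) to $d(-x)$, with $-\mu$ in place of $\mu$.
\end{proof}

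Let $u_c$ be the solution of \eqref{E.ode} with $u_c(0)=c$ and $\hs u_c'(0)+\mu c=0$. Equivalently, $u_c(0)=c$ and
\begin{equation}\label{E.int}
\hs u_c'(x)+\mu u_c(x)=\int_0^xF(u_c(y))\,dy ,
\end{equation}
which says that $R=0$ for $h=u_c$. One member of this family is bounded on $[0,\infty)$.

\begin{lemma}\label{L.bdd}
There are $c_0>0$ and $b_0\ge0$, with $b_0=0$ exactly when $\eta\le1$, such that
\[
u_{c_0}>1\ \text{ on }[0,b_0),\qquad u_{c_0}(x)=\kappa+\big((\eta\wedge1)-\kappa\big)e^{s(x-b_0)}\ \text{ for }x\ge b_0 .
\]
In particular, on $[0,\infty)$ the function $u_{c_0}$ is positive and tends to $\kappa$, and $u_{c_0}-\kappa$ has the sign of $\mu$.
\end{lemma}

\begin{proof}
Let $w$ be the solution of \eqref{E.ode} that equals $\kappa+((\eta\wedge1)-\kappa)e^{sx}$ on $[0,\infty)$, and let $K=\hs w'+\mu w$. From $\mu=-\hs(r+s)$ we get $K(0)=\hs r(\eta-1)^+$. If $\eta\le1$, take $b_0=0$. Otherwise $w(0)=1$ and $w'(0)<0$, so Lemma \ref{L.mono}(b) for $w-\kappa$ gives $w>1$ on $(-\infty,0)$. There $K'=F(w)>\delta$, so $K$ vanishes at some point $-b_0<0$. In both cases $w(\cdot-b_0)=u_{c_0}$ with $c_0=w(-b_0)$.
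\end{proof}

Now define the area
\[
S(c)=\int_0^\infty(\beta-u_c(x))^+dx\in[0,\infty],\qquad c\ge c_0 .
\]

\begin{lemma}\label{L.fam}
\begin{enumerate}
\item[(a)] If $c>c'$, then $u_c(x)-u_{c'}(x)\ge(c-c')e^{-\lambda x}$ for $x\ge0$, and the difference tends to $\infty$.
\item[(b)] If $c>c_0$, then $u_c(\infty)=\infty$, and there is $m\ge0$ with $u_c'<0$ on $[0,m)$ and $u_c'>0$ on $(m,\infty)$.
\item[(c)] The map $S:[c_0,\infty)\to[0,\infty]$ is continuous, strictly decreasing while it is positive, and zero for large $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{E.int}, $d=u_c-u_{c'}$ satisfies
\[
\hs e^{-\lambda x}(e^{\lambda x}d)'=\hs d'+\mu d=\int_0^xq(y)d(y)\,dy .
\]
So $e^{\lambda x}d$ increases as long as $d$ is positive, and hence on all of $[0,\infty)$. If $d'$ were negative throughout, the same identity would give $\mu d(x)>\delta x\,d(x)$ for every $x\ge0$, which is absurd. Thus Lemma \ref{L.mono}(a) applies at some point.

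(b) Comparison with $u_{c_0}$ gives $u_c(\infty)=\infty$. If $u_c'$ has no zero in $[0,\infty)$, take $m=0$. Otherwise let $m\ge0$ be a zero. Then $u_c(m)>\kappa$: equality would give $u_c\equiv\kappa$, and $u_c(m)<\kappa$ would give $u_c(\infty)=-\infty$ by Lemma \ref{L.mono}(a) for $\kappa-u_c$. Now apply both parts of Lemma \ref{L.mono} to $u_c-\kappa$ at $m$.

(c) Fix $c'>c_0$. By (a) and (b), there is an $L$ such that $u_c>\beta$ on $[L,\infty)$ for all $c\ge c'$. For these $c$ we have $S(c)=\int_0^L(\beta-u_c)^+$, which is finite and continuous. By (a), it decreases strictly while positive and vanishes for large $c$. Continuity at $c_0$ follows from monotone convergence.
\end{proof}

\section{Optimality for an arbitrary drift}\label{S.opt}

Put $\chi^*=S(c_0)$. For $\mu<0$ we have $u_{c_0}=V_0'$, so this agrees with Theorem \ref{T.main}.

\subsection{When immediate dividends are not needed}

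\begin{proposition}\label{P.per}
If $\chi\ge\chi^*$, the periodic $b_0$ strategy is optimal and $v'=u_{c_0}$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{L.ver} with $h=u_{c_0}$ and $a=b_0$. Here $R\equiv0$ by \eqref{E.int}.
\end{proof}

\subsection{When immediate dividends are used}\label{S.constr}

Let $\chi<\chi^*$. By Lemma \ref{L.fam}(c), there is a smallest $c>c_0$ with
\begin{equation}\label{E.area}
S(c)=\chi .
\end{equation}
The set $\{x\ge0:u_c(x)\le\beta\}$ is not empty, even if $\chi=0$, because it is the intersection of the nested non-empty compact sets $\{x\ge0:u_{c'}(x)\le\beta\}$, $c_0<c'<c$. By Lemma \ref{L.fam}(b), we can therefore define $a_p\le a_c\le b$ by
\begin{equation}\label{E.barriers}
[a_c,b]=\{x\ge0:u_c(x)\le\beta\},\qquad a_p=\min\{x\ge0:u_c(x)\le1\}.
\end{equation}
Then $u_c(b)=\beta$, $u_c'(b)\ge0$ and $u_c\le1$ on $[a_p,b]$. Also $a_c<b$ exactly when $\chi>0$.

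If $\beta\ge\kappa$, put $b_2=\infty$. If $\beta<\kappa$, let $w(x)=\kappa-(\kappa-\beta)e^{sx}$, an increasing solution of \eqref{E.ode} with $w(0)=\beta$. We have $u_c'(b)>w'(0)$. Otherwise Lemma \ref{L.mono}(a), or uniqueness, would give $u_c\le w(\cdot-b)<\kappa$ on $[b,\infty)$, although $u_c(\infty)=\infty$. In this case define $b_2>b$ by
\begin{equation}\label{E.b2}
(\gamma+\delta)(\kappa-\beta)(b_2-b)=\hs\big(u_c'(b)-w'(0)\big).
\end{equation}

Let $\pi^*$ pay the excess over $a_p$ at each $T_i$, and immediately pay the surplus down to $a_c$ whenever it lies in $[b,b_2]$. This is one of the strategies of Section \ref{S.model}:
\begin{enumerate}
\item If $\mu\ge0$, then $u_{c_0}\ge\kappa$, so $\chi^*>0$ forces $\beta>\kappa$. Thus $\pi^*$ is the hybrid $(a_p,a_c,b)$ strategy.
\item If $\mu<0$, then $u_c'(0)=-\lambda c>0$, so $u_c$ increases on $[0,\infty)$ and $a_p=a_c=0$. Thus $\pi^*$ is the liquidation $(b,b_2)$ strategy.
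\end{enumerate}

\begin{proposition}\label{P.imp}
If $\chi<\chi^*$, then $\pi^*$ is optimal and $v'=h$, where
\[
h(x)=\begin{cases}u_c(x),&0\le x\le b,\\ \beta,&b<x\le b_2,\\ w(x-b_2),&x>b_2 .\end{cases}
\]
\end{proposition}

\begin{proof}
The function $h$ is bounded, continuous and piecewise $\mathscr C^1$. By \eqref{E.int}, $R=0$ on $[0,b)$ and
\[
R(x)=-\hs u_c'(b)-(\gamma+\delta)(\beta-\kappa)(x-b),\qquad b<x<b_2 .
\]
If $\beta\ge\kappa$, this is non-positive. If $\beta<\kappa$, it increases to $R(b_2-)=-\hs w'(0)<0$, by \eqref{E.b2}. The jump of $h'$ at $b_2$ then brings $R$ back to $0$, where it stays because $w$ solves \eqref{E.ode}. So $R\le0$, and $R=0$ outside $[b,b_2]$. Under $\pi^*$ the surplus spends no time in $[b,b_2]$ before ruin, which gives condition (i) of Lemma \ref{L.ver}.

Condition (ii) holds with $a=a_p$. Finally, \eqref{E.area} and \eqref{E.barriers} give
\[
\int_0^\infty(\beta-h)^+=\int_{a_c}^y(\beta-h)=\chi\qquad\text{for }y\in[b,b_2].
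\]
Together with $h(b)=\beta$, this gives the remaining hypothesis and condition (iii).
\end{proof}

\section{The case of a profitable business ($\mu\ge0$)}\label{S.pos}

Here $u_{c_0}\ge\kappa$ and $u_{c_0}(\infty)=\kappa$. Hence $\chi^*=0$ if $\beta\le\kappa$, and $\chi^*=\infty$ if $\beta>\kappa$.

For $\beta\le\kappa$, Proposition \ref{P.per} applies. To compute $b_0$ when $\eta>1$, let $f(x)=e^{r_0x}-e^{s_0x}$, where $r_0>0>s_0$ solve $\hs\theta^2+\mu\theta=\delta$. On $[0,b_0]$, equation \eqref{E.int} reads $\A v=\delta v$, with $v(0)=0$ and $v'(b_0)=1$. So $v=f/f'(b_0)$ there. Since $v''(b_0)=s(1-\kappa)$, we obtain
\begin{equation}\label{E.b0}
\delta\,\frac{f(b_0)}{f'(b_0)}=\mu+\hs s(1-\kappa).
\end{equation}
This determines $b_0$, because $(f')^2-ff''=(r_0-s_0)^2e^{(r_0+s_0)x}>0$. It is a rearrangement of the formula in Proposition 9.2 of ALW. Part 1 of Theorem \ref{T.main} follows.

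For $\beta>\kappa$, Proposition \ref{P.imp} applies, and the next lemma completes part 2.

\begin{lemma}\label{L.nice}
Let $\mu\ge0$, $\beta>\kappa$ and $\chi>0$. Then $\pi^*$ is nice, and no other hybrid strategy is.
\end{lemma}

\begin{proof}
Since $u_c>u_{c_0}>0$, we have $\chi=\int_{a_c}^b(\beta-u_c)<\beta(b-a_c)$. The conditions on the derivative in Definition \ref{D.nice} follow from \eqref{E.barriers}. Conversely, the derivative of the value of any nice strategy solves \eqref{E.int} and \eqref{E.area}; see Appendix \ref{A.nice}.
\end{proof}

\section{The case of an unprofitable business ($\mu<0$)}\label{S.neg}

Here $\eta<\kappa$, $b_0=0$ and $u_{c_0}=V_0'$. The value of $\pi_0$ does not depend on the costs, so Proposition \ref{P.per} with $\beta=0$ shows that it equals $V_0$. Propositions \ref{P.per} and \ref{P.imp} give the optimal strategies in part 3 of Theorem \ref{T.main}, with $b_1=b$. The next lemma completes the proof of the theorem.

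\begin{lemma}\label{L.liq}
Let $\mu<0$ and $0<\chi<\chi^*$. Then the barriers of $\pi^*$ are as described in parts 3(a) and 3(b) of Theorem \ref{T.main}.
\end{lemma}

\begin{proof}
Smooth fit holds because $h$ is continuous and equals $\beta$ on $[b_1,b_2]$. The position and uniqueness of the barriers follow from the concavity of $\rho$; see Appendix \ref{A.liq}.
\end{proof}

To recover the thresholds of ALW, note that $\chi^*=\infty$ for $\beta>\kappa$. For $0<\beta\le\kappa$ we have $\chi^*=\beta\Lambda(\beta)$, where
\[
\Lambda(\beta)=\int_0^\infty\Big(1-\frac{V_0'(x)}{\beta}\Big)^+dx .
\]
As $V_0'$ increases from $\eta$ to $\kappa$, this function vanishes for $\beta\le\eta$ and is continuous and strictly increasing on $[\eta,\kappa]$. On $(\eta,\kappa)$ it equals $a_\beta-V_0(a_\beta)/\beta$, which is how ALW define $\Lambda$, and
\[
\Lambda(\kappa)=\frac{\kappa-\eta}{\kappa|s|}=-\frac{\mu}{\gamma+\delta}.
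\]
So, for $0<\beta\le\kappa$, we have $\chi\ge\chi^*$ exactly when $\chi/\beta\ge-\mu/(\gamma+\delta)$ or, failing that, $\beta\le\beta_0:=\Lambda^{-1}(\chi/\beta)$, with the inverse taken on $[\eta,\kappa]$. These are the cases in which their Theorem 8.2 selects $\pi_0$.

\section{Conclusion}\label{S.con}

In the Brownian model, the periodic, hybrid and liquidation strategies all come from one ordered family of solutions of \eqref{E.ode}. Its bounded member gives the periodic barrier and the critical fixed cost $\chi^*$. Below that cost, the scalar equation $S(c)=\chi$ selects another member, from which \eqref{E.barriers} and \eqref{E.b2} give all the barriers.

\appendix

\section{Proof of Lemma \ref{L.ver}}\label{A.ver}

Write $Y=X^\pi$ and $P(y)=\int_0^y(1-h)^+$, so that $R=(\A-\delta)H+\gamma P$. Let $G(t)$ be the discounted dividends paid during $[0,t]$, net of costs. Put $Z(t)=G(t)+e^{-\delta t}H(Y(t))$, with $Z(0-)=H(x)$.

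A lump sum at time $t$ that moves the surplus from $y$ to $z$ changes $Z$ by $e^{-\delta t}$ times
\[
\int_z^y(1-h)\le P(y)\quad\text{if it is periodic},\qquad \int_z^y(\beta-h)-\chi\le0\quad\text{if it is immediate}.
\]
If both occur together, we count the periodic one first. Continuous payments are possible only if $\chi=0$. In that case $h\ge\beta$, so they contribute $e^{-\delta t}(\beta-h(Y))\,dD_c\le0$.

It\^o's formula holds in its usual form for functions with an absolutely continuous derivative \citep[Theorem IV.71]{Pr05}. By the occupation formula, $Y$ spends no time at the points where $h'$ is undefined. Hence, for $n\in\mathbb N$,
\begin{equation}\label{E.ito}
Z(n\wedge\tau)\le H(x)+\int_0^{n\wedge\tau}e^{-\delta t}R(Y(t))\,dt+M_n\le H(x)+M_n,
\end{equation}
where
\[
M_n=\int_0^{n\wedge\tau}e^{-\delta t}\Big(\sigma h(Y(t-))\,dW(t)+P(Y(t-))\big(dN(t)-\gamma\,dt\big)\Big).
\]
Under (i)--(iii), both inequalities in \eqref{E.ito} are equalities.

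Since $h$ is bounded, $|H(y)|$ and $P(y)$ are at most $Cy$ for some constant $C$. Also $0\le Y\le X$ until ruin. Thus $\Ex M_n=0$ and, as $Y(\tau)=0$,
\[
\Ex\big|e^{-\delta(n\wedge\tau)}H(Y(n\wedge\tau))\big|\le Ce^{-\delta n}\,\Ex|X(n)|\longrightarrow0 .
\]
Finally, $D_p+D_c\le X$ until ruin, so the discounted gross dividends are integrable. Monotone convergence, applied separately to the dividends and to the fixed costs, gives $\Ex G(n\wedge\tau)\to V(x;\pi)$. Taking expectations in \eqref{E.ito} and letting $n\to\infty$ proves both claims. \qed

\section{Proof of Lemma \ref{L.nice}: uniqueness}\label{A.nice}

Let $(a_p,a_c,b)$ now be the barriers of any nice strategy, and $V$ its value function. Its net payments are non-negative, so $0\le V\le v$ and $V$ is bounded on $[0,b]$. Let $\vartheta$ be the exit time of $X$ from $(0,b)$, and put $\varphi(y)=\gamma\big((y-a_p)^++V(y\wedge a_p)\big)$. The strong Markov property at $T_1\wedge\vartheta$ gives
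\[
V(x)=\Ex\Big[\int_0^\vartheta e^{-(\gamma+\delta)t}\varphi(X(t))\,dt+e^{-(\gamma+\delta)\vartheta}V(X(\vartheta))\Big],\qquad 0\le x\le b,
\]
with $V(0)=0$ and $V(b)=V(a_c)+\beta(b-a_c)-\chi$.

By the Green function formula for Brownian motion on an interval \citep[Chapter II]{BS02}, the right-hand side is continuous on $[0,b]$ when $\varphi$ is bounded. When $\varphi$ is continuous, it is a $\mathscr C^2$ solution of $(\A-\gamma-\delta)V=-\varphi$ on $[0,b]$. Using these two facts in turn, we find that $u=V'$ satisfies
\begin{equation}\label{E.nice}
\hs u'(x)+\mu u(x)=\delta\int_0^xu-\gamma\int_{x\wedge a_p}^x(1-u)\quad\text{on }[0,b],\qquad\int_{a_c}^b(\beta-u)=\chi .
\end{equation}
Hence $\A u=\delta u$ on $(0,a_p)$ and $\A u=(\gamma+\delta)(u-\kappa)$ on $(a_p,b)$. In particular,
\begin{equation}\label{E.max}
u\le\kappa\quad\text{at every local maximum in }(a_p,b).
\end{equation}

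Niceness gives $u(b)=\beta\le1$ and $u(a_p)\le1$, so $u\le1$ on $[a_p,b]$ by \eqref{E.max}. If $a_p>0$, then $u(a_p)=1$ and therefore $u'(a_p)\le0$. Lemma \ref{L.mono}(b), applied to the solution of $\A d=\delta d$ that equals $u$ on $[0,a_p]$, then gives $u>1$ on $[0,a_p)$. So the first equation in \eqref{E.nice} is \eqref{E.int}, and $u=u_{c'}$ on $[0,b]$ with $c'=u(0)$.

We repeat this at the level $\beta>\kappa$. Since $a_p>0$ implies $u(0)>1$, condition 2 of Definition \ref{D.nice} gives $u(a_c)\le\beta$, with equality if $a_c>0$. By \eqref{E.max}, $u\le\beta$ on $[a_c,b]$. Thus $u'(b)\ge0$, and $u'(a_c)\le0$ if $a_c>0$. Lemma \ref{L.mono} for $u_{c'}-\kappa$ shows that $u_{c'}>\beta$ on $[0,a_c)\cup(b,\infty)$ and that $u_{c'}(\infty)=\infty$.

Therefore $c'>c_0$ by Lemma \ref{L.fam}(a), and $S(c')=\chi>0$ by \eqref{E.nice}. Lemma \ref{L.fam}(c) gives $c'=c$, and the barriers are those in \eqref{E.barriers}. \qed

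\section{Proof of Lemma \ref{L.liq}: position and uniqueness}\label{A.liq}

Take any $0<b_1<b_2\le\infty$. The strategies $\pi_{b_1,b_2}$ and $\pi_0$ agree unless $X$ reaches $[b_1,b_2]$ before both $T_1$ and ruin. With $g(x)=e^{rx}-e^{sx}$, the Laplace transforms of Brownian exit times at the rate $\gamma+\delta$ therefore give, as in Section 8 of ALW,
\[
V(x;\pi_{b_1,b_2})-V_0(x)=\begin{cases}\rho(b_1)\,g(x)/g(b_1),&0\le x\le b_1,\\ \rho(x),&b_1\le x\le b_2,\\ \rho(b_2)\,e^{s(x-b_2)},&x\ge b_2 .\end{cases}
\]
So smooth fit means that $\rho'g-\rho g'$ vanishes at $b_1$ and, if $b_2<\infty$, that $\rho'-s\rho$ vanishes at $b_2$.

On $[0,a_\beta)$, the function $\rho$ increases from $-\chi<0$ to $\chi^*-\chi>0$, so $0<c_{\beta,\chi}<a_\beta$. The function $\rho'g-\rho g'$ is positive on $(0,c_{\beta,\chi}]$. On $(c_{\beta,\chi},a_\beta)$ its derivative $\rho''g-\rho g''$ is negative, because $r>|s|$ gives $g''>0$. It thus has at most one zero in $(0,a_\beta)$, and this zero exceeds $c_{\beta,\chi}$. The lower barrier $b$ of $\pi^*$ is such a zero, since $b>a_c=0$ and $V_0'(b)<u_c(b)=\beta$. As $a_\beta=\infty$ for $\beta\ge\kappa$, this proves 3(a).

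If $\beta<\kappa$, then \eqref{E.V0} shows that $\rho'-s\rho$ is affine with slope $s(\kappa-\beta)<0$. It is positive at $a_\beta$, so its only zero lies beyond $a_\beta$. This proves 3(b). \qed

\end{document}
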